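# The Exact Learning Curve of Agnostic List Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DS dimension determines the sample complexity of realizable multiclass learning up to constants. In the agnostic setting, a learner that outputs $k\ge2$ labels can hedge against the best single hypothesis, and the known bounds do not say how much this helps on a given class.

We answer this question, leading constant included, for every learnable class. The minimax excess error is of order $\log n/n$, unless the class uses boundedly many labels per point, in which case it is $O(1/n)$. Its leading constant is $\theta(\mathcal H)/\beta$, where $\beta>0$ solves $e^\beta-1=k\beta$ and $\theta(\mathcal H)$ is a Turán-type exponent of the class. This exponent need not be an integer, and it is not determined by the DS and Natarajan dimensions. For point–line incidences, it is the Szemerédi–Trotter exponent $4/3$.

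## 1 Introduction

A basic goal of learning theory is to determine how fast the error of an optimal learner decays with the sample size $n$. A multiclass hypothesis class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is learnable exactly when its DS dimension $d_{\rm DS}$ is finite [DS14, BCD+22]. Building on [HMMS26], Pabbaraju [Pab26] proved that one-inclusion density is at most $d_{\rm DS}$, which gives the optimal realizable rate. Together with [CEH+25], it also gives the agnostic rate
$$\widetilde\Theta\left(\sqrt{\frac{d_{\rm Nat}}{n}}+\frac{d_{\rm DS}}{n}\right),\tag{1}$$
where $d_{\rm Nat}$ is the Natarajan dimension.

In *list learning* [CP23], the learner outputs $k$ labels and errs only if all of them are wrong. The agnostic benchmark is still the best single hypothesis, so the quantity of interest is
$$\mathcal E_n(\mathcal H,k)=\inf_{\mathcal A}\ \sup_{\mathcal D}\ \Big(\mathbb E_{S\sim\mathcal D^n}\,\mathrm{err}_{\mathcal D}(\mathcal A(S))-\inf_{h\in\mathcal H}\mathrm{err}_{\mathcal D}(h)\Big),$$
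where $\mathcal A$ ranges over randomized $k$-list learners.

The worst case over all $k$-list learnable classes is again $n^{-1/2}$, up to logarithms [Pab26]. Bounds that adapt to the error of the benchmark appear in [LHJG26]. However, [Pab26] observes that lists can hedge between competing hypotheses, and for $k\ge2$ its $n^{-1/2}$ lower bounds use classes of infinite DS dimension. For classes that are learnable in the ordinary sense, this leaves even the exponent of $n$ open.

Hedging is known to help in related models. Abstention gives the rate $d\log(n/d)/n$ for binary classes of VC dimension $d$ [BZ21]. Choosing the better of two experts gives horizon-independent regret [BGI+23]. Longer lists can give negative regret in online learning with finitely many labels [MSTY23].

### 1.1 Results

The usual growth function counts patterns as the number of points grows. We instead fix the number of points and let the number of admissible labels grow.

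**Definition (Label exponent).** Let
$$\Gamma_p(N)=\max\ \big|\,\mathcal H|_{(x_1,\dots,x_p)}\cap(A_1\times\dots\times A_p)\,\big|,$$
where the maximum is over $x_1,\dots,x_p\in\mathcal X$, with repetitions allowed, and sets $A_j\subseteq\mathcal Y$ of size at most $N$. The *label exponent* of $\mathcal H$ is
$$\theta(\mathcal H)=\sup_p\ \limsup_{N\to\infty}\frac{\ln\Gamma_p(N)}{\ln N}.$$

For $\kappa>1$, let $\beta(\kappa)$ be the positive solution of $e^\beta-1=\kappa\beta$. For example, $\beta(2)\approx1.256$.

**Theorem 1 (Exact learning curve).** *For all integers $d\ge1$, $k\ge2$ and every $\zeta>0$, there is $p_0$ with the following property. If $p\ge p_0$ and $n\ge n_0(d,k,\zeta,p)$, then every class $\mathcal H$ of DS dimension at most $d$ satisfies*
$$\Big|\,\beta(k)\,n\,\mathcal E_n(\mathcal H,k)-\ln\Gamma_p(n)\,\Big|\le\zeta\ln n .$$
*In particular, every learnable class satisfies*
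$$\limsup_{n\to\infty}\ \frac{n}{\ln n}\,\mathcal E_n(\mathcal H,k)=\frac{\theta(\mathcal H)}{\beta(k)} .$$

Thus a second label removes the square root from (1). The leading constant that remains splits into a factor that depends only on the class and a factor that depends only on the list size.

| Class | $d_{\rm DS}$ | $d_{\rm Nat}$ | $\theta$ |
|---|---|---|---|
| Constant functions into $\mathbb N$ | 1 | 1 | 1 |
| Polynomials of degree $<d$ over $\mathbb Q$ | $d$ | $d$ | $d$ |
| Incident point–line pairs in $\mathbb Q^2$ | 2 | 1 | $4/3$ |
| Incident pairs in a disjoint union of the planes $\mathrm{PG}(2,q)$, $q$ prime | 2 | 1 | $3/2$ |

*Table 1: In each row, $\mathcal E_n(\mathcal H,k)\sim\theta\ln n/(\beta(k)n)$.*

In the last two rows, the domain has two elements, labeled by a point and a line respectively. So $\Gamma_2(N)$ is the largest number of incidences between $N$ points and $N$ lines. This is $\Theta(N^{4/3})$ in the rational plane, by [ST83] and the grid example. It is $\Theta(N^{3/2})$ for the finite planes, whose incidence graphs have no 4-cycle.

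**A non-asymptotic bound.** One ingredient of Theorem 1 holds at every sample size, and also covers classes that are only list learnable.

**Theorem 2 (One extra label).** *Suppose that $\mathcal H$ has $\ell$-DS dimension at most $d$, where $d\ge1$. Let $k>\ell$ and $\beta=\beta(k/\ell)$. Then*
$$\mathcal E_n(\mathcal H,k)\le\frac{d\,\big(1+\ln(1+e^{\beta}n/d)\big)}{\beta n}.$$

For $\ell=1$, the second row of Table 1 shows that the leading constant is optimal. This sharpness relies on the density bound of [Pab26] having constant exactly one.

**The two possible regimes.** Let $K(\mathcal H)=\sup_x|\{h(x):h\in\mathcal H\}|$.

**Corollary 3.** *Suppose that $1\le d_{\rm DS}<\infty$ and $k\ge2$.*

1. *If $K=K(\mathcal H)$ is finite, then $\theta(\mathcal H)=0$ and $\mathcal E_n(\mathcal H,k)\le 3d_{\rm DS}\ln(3K)/n$.*
2. *Otherwise, $\mathcal E_n(\mathcal H,k)=\Theta(\log n/n)$, and $1\le\theta(\mathcal H)\le\min\{2d_{\rm Nat},\ \min_\ell d^\ell_{\rm DS}\}$.*

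## 2 Proof Sketches

### 2.1 Lower Bound

Consider one point with almost $n$ labels. Each label appears about $\mu$ times in the sample, except for a planted label that appears about $r\mu$ times. The planted label stays hidden as long as $\mu(r\ln r-r+1)<\ln n$. The learner then collects $k\mu$ examples, while the benchmark collects $r\mu$. The gap is largest at $r=e^{\beta(k)}$, where it equals $\ln n/\beta(k)$.

On $p$ points we plant a whole pattern. Dividing the signal among the points according to the chain rule replaces $\ln n$ by $\ln\Gamma_p(n)$.

### 2.2 Upper Bound

For Theorem 2, we train the one-inclusion predictor on a random realizable subsample $T$, drawn with probability proportional to $s^{|T|}$. We use the spare room in the list to inflate the resulting label probabilities. Up to a term controlled by $d$, the leave-one-out accuracy is then at least the derivative of a log-partition function, so averaging over $s$ integrates it. This is related to the thinned version spaces of [Pab26], and the integration is familiar from the occupancy method [DJPR17].

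For Theorem 1, we must replace $d\ln n$ by $\ln\Gamma_p(n)$. If the learner cannot already beat the benchmark, then one label per point accounts for all but $O(\log n)$ of the examples that the benchmark gets right. The remaining examples are almost determined by $p$ of them, so the price of learning is the logarithm of the number of realizable $p$-tuples in the sample.

Our structural result shows that this number cannot be much larger than $\Gamma_p$. Otherwise, the labels would be predictable enough for the learner to beat the benchmark.

## 3 Preliminaries

We take $\mathcal X$ to be countable and $\mathcal Y$ to be countably infinite, so measurability is not an issue. The class $\mathcal H$ is non-empty, and may use only finitely many labels. A multiset of examples is *realizable* if some $h\in\mathcal H$ is correct on all of them.

For $W\subseteq\mathcal Y^u$ and $y\in W$, the *edge* $e_i(y)$ consists of the members of $W$ that agree with $y$ outside coordinate $i$. The *$\ell$-DS dimension* $d^\ell_{\rm DS}$ is the largest $u$ such that some projection of $\mathcal H$ onto $u$ points contains a finite non-empty $W$ whose edges all have more than $\ell$ elements. We write $d_{\rm DS}=d^1_{\rm DS}$. For the *Natarajan dimension*, $W$ is instead required to be a product of two-element sets.

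A *predictor of size $\kappa$* is a function $f:\mathcal X\times\mathcal Y\to[0,1]$ with $\sum_yf(x,y)\le\kappa$ for all $x$. Hypotheses and lists are identified with their indicators. For $R\subseteq\mathcal X\times\mathcal Y$, let
$$\mathrm{acc}_R(f)=\mathbb E_{z\sim\mathcal D}[f(z)\mathbf 1_R(z)].$$
We omit $R$ when it is the whole space.

A predictor of integer size $k$ can be rounded to a random $k$-list with the same marginals, as in [Pab26]. Lay out consecutive intervals of lengths $f(x,y)$, and output the labels hit by $U,U+1,\dots,U+k-1$, where $U$ is uniform in $[0,1)$. We may therefore work with predictors throughout.

We use two known results.

**Fact 4** ([Pab26], Theorem 1 and the resulting orientation bound). *If $d^\ell_{\rm DS}\le d$, then one can assign an $\ell$-list hypothesis $B_T$ to every finite realizable multiset $T$, so that every realizable $T=\{(x_i,y_i)\}_i$ satisfies*
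$$|\{i:y_i\notin B_{T-i}(x_i)\}|\le d.$$

**Fact 5** ([HMMS26], Theorem 2.1, and [HL95]). *For $W\subseteq[N]^p$ and $\ell\le N$,*
$$|W|\le\sum_{i\le d^\ell_{\rm DS}(W)}\binom pi(N-\ell)^i\ell^{p-i}\qquad\text{and}\qquad |W|\le\sum_{i\le d_{\rm Nat}(W)}\binom pi\binom N2^i .$$

A *leave-one-out rule of size $\kappa$* assigns to every sequence $(x_1,y_1),\dots,(x_u,y_u)$ and every $i$ a vector $F_i\in[0,1]^{\mathcal Y}$ of sum at most $\kappa$, which does not depend on $y_i$. Its *score* is $\sum_iF_i(y_i)$.

Given a set $R$ and $m-1$ examples, such a rule defines a predictor $F$ of size $\kappa$. Insert the test point at a random position, delete the training examples outside $R$, apply the rule, and average over the position. By exchangeability,
$$\mathbb E\,\mathrm{acc}_R(F)=\tfrac1m\,\mathbb E_{S\sim\mathcal D^m}\big[\text{score on the subsequence of $S$ lying in $R$}\big].\tag{2}$$

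Splitting each $A_j$ into pieces shows that
$$\Gamma_p(N')\le\lceil N'/N\rceil^p\,\Gamma_p(N).\tag{3}$$
Finally, $V\sim\mathrm{Bin}(m,q)$ satisfies the standard bounds
$$q\,\mathbb E\big[1/(V+1)\big]\le1/m\qquad\text{and hence}\qquad q\Pr[V<p]\le p/m.\tag{4}$$

## 4 Main Structural Result

The next theorem says that a sample with too many realizable tuples has predictable labels. It makes no assumption on the dimension of $\mathcal H$.

**Theorem 6 (Many realizable tuples force predictability).** *Let $R\subseteq\mathcal X\times\mathcal Y$ contain at most $N$ labels at each point, and let $G\ge1$. There is a leave-one-out rule of size $1$ with the following property. If a sequence of examples from $R$ has at least $\Gamma_p(N)G^p$ realizable subsequences of length $p$, counted by index set, then the score on that sequence is at least $G/(1+\ln N)$.*

*Proof.* Fix $x_1,\dots,x_u$. Let $W_0$ be the set of label vectors allowed by $R$ that have at least $\Gamma_p(N)G^p$ realizable index sets of size $p$. We claim that every non-empty $W\subseteq W_0$ contains a vector $y$ with
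$$\sum_{i=1}^u\frac1{|e_i(y)|}\ge G,\tag{5}$$
where the edges are taken in $W$.

For a $p$-set $J\subseteq[u]$, a *$J$-flat* is a maximal subset of $W$ whose members agree outside $J$. Let $\Phi$ be the number of pairs $(J,V)$ such that $V$ is a $J$-flat. At most $\Gamma_p(N)$ members of a $J$-flat are realizable on $J$. Counting the pairs $(y,J)$ with $y$ realizable on $J$ therefore gives
$$\Phi\ge|W|\,G^p.$$

Next, let $Y$ be uniform on a $J$-flat $V$. For $i\in J$, the edge $e_i(Y)$ lies in $V$, so $\mathbb E\ln|e_i(Y)|=H(Y_i\mid Y_{-i})$. By Jensen's inequality and the chain rule for entropy,
$$\sum_{y\in V}\prod_{i\in J}\frac1{|e_i(y)|}\ \ge\ \exp\Big(H(Y)-\sum_{i\in J}H(Y_i\mid Y_{-i})\Big)\ \ge\ 1 .$$
Summing over all pairs $(J,V)$, we get
$$\Phi\le\sum_{y\in W}\sum_{|J|=p}\prod_{i\in J}\frac1{|e_i(y)|}\le\sum_{y\in W}\Big(\sum_i\frac1{|e_i(y)|}\Big)^p .$$
The two bounds on $\Phi$ prove (5).

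Now start from $W_0$, and repeatedly remove a vector satisfying (5) in the current set. When $y$ is removed, for each $i$ give the label $y_i$ the weight
$$\frac1{(1+\ln N)\,|e_i(y)|}$$
in the prediction $F_i$ made on seeing $y_{-i}$. Here the edge is measured just before the removal. All other weights are zero.

The members of one edge are removed at distinct edge sizes, each at most $N$. So each prediction has total weight at most $(1+\ln N)^{-1}\sum_{j\le N}1/j\le1$. By (5), every $y\in W_0$ has score at least $G/(1+\ln N)$. ∎

## 5 Learning Results

### 5.1 Two Hedging Rules

Both rules inflate probabilities using the function
$$\varphi_t(q)=\frac{e^tq}{1+(e^t-1)q}\le\min\{1,e^tq\},\qquad t\ge0,\ q\in[0,1].$$

**Lemma 7 (Hedging over realizable subsamples).** *Suppose that $d^\ell_{\rm DS}\le d$ and $0\le a<b$. There is a leave-one-out rule of size $\ell(e^b-e^a)/(b-a)$ with the following property. If some $h\in\mathcal H$ makes $L$ mistakes on a sequence of length $u$, and $M=u-\text{score}$, then*
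$$(b-a)M\le bL+\int_{e^a-1}^{e^b-1}\min\{d/s,\ u\}\,ds .$$

*Proof.* For $t>0$ put $s=e^t-1$. Draw a realizable index set $T\subseteq[u]$ with probability $s^{|T|}/Z(s)$, where $Z(s)$ is the normalizing sum. Let
$$q_i(t,y)=\Pr[\,y\in B_T(x_i)\mid i\notin T\,],\qquad F_i(y)=\frac1{b-a}\int_a^b\varphi_t(q_i(t,y))\,dt .$$
The law of $T$ given $i\notin T$ does not depend on $y_i$, and $\sum_yq_i(t,y)\le\ell$. So this is a leave-one-out rule of the stated size.

Fix $t$, and write
$$q_i=q_i(t,y_i),\qquad \pi_i=\Pr[i\in T],\qquad\delta_i=\Pr[i\in T,\ y_i\notin B_{T-i}(x_i)].$$
Deleting $i$ from a realizable set keeps it realizable and divides its weight by $s$. Hence $\pi_i\le s$ and
$$\pi_i-\delta_i\le s(1-\pi_i)q_i,\qquad\text{which implies}\qquad\pi_i\le\frac{sq_i}{1+sq_i}+\delta_i .$$
By Fact 4 and $\delta_i\le\pi_i$, we have $\sum_i\delta_i\le\min\{d,su\}$. Therefore
$$\frac{d}{ds}\ln Z(s)=\frac1s\sum_i\pi_i\le\frac1{1+s}\sum_i\varphi_t(q_i)+\min\{d/s,u\}.$$

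Integrate from $e^a-1$ to $e^b-1$. Since $dt=ds/(1+s)$, the first term on the right contributes $(b-a)(u-M)$.

On the left, every subset of the examples on which $h$ is correct is realizable, so $\ln Z(e^b-1)\ge(u-L)b$. Also $\ln Z(e^a-1)\le ua$. Rearranging proves the lemma. ∎

*Proof of Theorem 2.* Take $a=0$ and $b=\beta(\kappa)$ in Lemma 7, so that the size is $\kappa\ell$. The integral is at most $d(1+\ln(1+e^bu/d))$. By (2), for every $R$ and $h\in\mathcal H$, the predictor built from $m-1$ examples satisfies
$$\mathbb E\,\mathrm{acc}_R(F)\ge\mathrm{acc}_R(h)-\frac{d\,(1+\ln(1+e^bm/d))}{bm}.\tag{6}$$
Now set $\kappa=k/\ell$, $R=\mathcal X\times\mathcal Y$ and $m=n$. ∎

**Lemma 8 (Hedging over experts).** *Let $Q$ be a distribution on a finite family of functions $g:\mathcal X\to\mathcal Y$. There is a leave-one-out rule of size $k$ whose score, for every distribution $\rho$ on the family, is at least*
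$$\mathbb E_{g\sim\rho}\,|\{i:g(x_i)=y_i\}|-\frac{\mathrm{KL}(\rho\|Q)}{\beta(k)} .$$

*Proof.* Let $\beta=\beta(k)$. Let $q_i(t,y)$ be the probability that $g(x_i)=y$, when $g$ is drawn proportionally to
$$Q(g)\exp\big(t\,|\{j\ne i:g(x_j)=y_j\}|\big).$$
Put $F_i(y)=\beta^{-1}\int_0^\beta\varphi_t(q_i(t,y))\,dt$. Its size is at most $(e^\beta-1)/\beta=k$.

Let $Z(t)=\mathbb E_{g\sim Q}\exp(t\,|\{j:g(x_j)=y_j\}|)$. Differentiating gives $(\ln Z)'(t)=\sum_i\varphi_t(q_i(t,y_i))$. So the score equals $\ln Z(\beta)/\beta$, and the Gibbs variational principle gives the claim. ∎

### 5.2 Upper Bound in Theorem 1

The set of all maps from $n$-samples to predictors of size $k$ is convex, and compact in the product topology. For finitely supported $\mathcal D$, the expected excess error is a continuous affine function on this set. Moreover, finitely supported distributions are dense in total variation.

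By the minimax theorem [Fan53], it thus suffices to treat the case where $\mathcal D$ is drawn from a known prior on finitely many finitely supported distributions. Let $h\in\mathcal H$ be optimal for $\mathcal D$. From now on, expectations include the draw of $\mathcal D$, and we write $A^*=\mathbb E\,\mathrm{acc}(h)$. We may assume that

$(\ast)$ no learner of size $k$ that uses at most $n$ examples has expected accuracy above $A^*$,

since otherwise there is nothing to prove.

Fix $\xi\in(0,1/8]$ and $p\ge2$. Split the sample into batches $S_1,\dots,S_4$ of size $m=\lfloor\xi n\rfloor$ and a remainder $S_5$. Constants in $O(\cdot)$ depend only on $d,k,\xi$. Terms $o(\cdot)$ refer to $n\to\infty$ with $d,k,\xi,p$ fixed, and are uniform in the class and the prior.

**Step 1: One label does almost all of the work.** Let $f(x)$ be a label maximizing $\mathbb E[\mathcal D(x,y)\mid S_1]$. Let $A_1=\mathbb E\,\mathrm{acc}(f)$, and let $A_2$ be the expected accuracy of the top two labels in the same ranking.

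The best predictor of size $3/2$ based on $S_1$ has expected accuracy $(A_1+A_2)/2$. By (6), this is at least $A^*-O(\ln n/n)$. By $(\ast)$, we have $A_1\le A_2\le A^*$. Hence
$$0\le A^*-A_1=O(\ln n/n).$$

Let $R_0=\{(x,y):y\ne f(x)\}$. If $g$ is any predictor of size $1$ learned from the sample, then $\max\{f,g\}$ has size $2$. So $(\ast)$ gives
$$\mathbb E\,\mathrm{acc}_{R_0}(g)\le A^*-A_1=O(\ln n/n).\tag{7}$$

Define
$$\alpha=\mathcal D\big(y=h(x)\ne f(x)\big),\qquad\gamma=\mathcal D\big(y=f(x)\ne h(x)\big).$$
Apply (6) to $S_2$ with $R=R_0$ and $\kappa=2$, and apply (7) to $F/2$. This bounds $\mathbb E\alpha$. Since $\mathbb E\alpha-\mathbb E\gamma=A^*-A_1\ge0$, we obtain
$$\mathbb E\gamma\le\mathbb E\alpha=O(\ln n/n).\tag{8}$$

**Step 2: A menu of nearly linear size.** This step adapts the multiplicative weights menu of [CEH+25]. Let $\mathcal F$ consist of $B_\emptyset$ and all $B_T$ for realizable $p$-subsets $T$ of $S_2$. Then $|\mathcal F|\le2n^p$.

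Let $T_0$ consist of the first $p$ examples of $S_2$ with $y=h(x)\ne f(x)$, or be empty if there are fewer than $p$. When $T_0$ is non-empty, a fresh example of this kind is exchangeable with its members, so by Fact 4 it is missed with probability at most $d/(p+1)$. Using (4) for the other case,
$$\mathbb E\,\mathcal D\big(y=h(x)\ne f(x),\ B_{T_0}(x)\ne y\big)\le\frac{d\,\mathbb E\alpha}{p}+\frac pm.\tag{9}$$

Put $N=\lfloor n\ln n\rfloor$, give every member of $\mathcal F$ weight $1$, and process $S_3$ in order. The current menu at $x$ consists of the labels predicted by at least a $1/N$ fraction of the total weight, so it has at most $N$ labels. Whenever the observed label is outside the menu, multiply the weight of every correct member of $\mathcal F$ by $1+N/m$.

Each round multiplies the total weight by at most $1+1/m$. So every member of $\mathcal F$ is updated at most
$$\frac{1+\ln|\mathcal F|}{\ln(1+N/m)}=o(\ln n)$$
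times. Let $\nu$ be the menu at the start of a uniformly random round. Each example is drawn afresh after the menu for its round is fixed, so
$$\mathbb E\,\mathcal D\big(B_{T_0}(x)=y\notin\nu(x)\big)=o(\ln n/n).$$
Together with (8) and (9), this gives
$$\mathbb E\,\mathcal D\big(y=h(x)\ne f(x),\ y\notin\nu(x)\big)\le O\Big(\frac{\ln n}{pn}\Big)+o\Big(\frac{\ln n}n\Big).\tag{10}$$

**Step 3: There are few realizable tuples.** Let $R=\{(x,y):y\in\nu(x),\ y\ne f(x)\}$. Let $\tau$ be the number of realizable $p$-subsets among the examples of $S_4$ that lie in $R$.

Apply Theorem 6 with $G=\ln^3n$. By (2) and (7),
$$\Pr\big[\tau\ge\Gamma_p(N)G^p\big]\cdot\frac{G}{(1+\ln N)\,m}=O\Big(\frac{\ln n}{n}\Big).$$
So this probability is $O(1/\ln n)$. We always have $\tau\le n^p$. Using (3), we conclude that
$$\mathbb E\ln(1+\tau)\le\ln\Gamma_p(n)+o(\ln n).\tag{11}$$

**Step 4: The experts.** We define a distribution $Q$ on pairs $(U,J)$ of subsets of $S_4$, which the learner can compute. The set $U$ includes each example with $y=f(x)$ independently with probability $1/p$. Independently, $J$ is uniform over the $\tau$ subsets from Step 3 together with the empty set. The expert indexed by $(U,J)$ is $B_{U\cup J}$ if $U\cup J$ is realizable, and $f$ otherwise.

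For the analysis, consider the disjoint sets
$$C=\{(x,y):y=f(x)=h(x)\},\qquad D=\{(x,y)\in R:y=h(x)\}.$$
Define a second distribution $\rho$ on pairs. Under $\rho$, the set $U$ includes each example of $S_4$ in $C$ independently with probability $1/p$. The set $J$ consists of the first $p$ examples of $S_4$ in $D$, or is empty if there are fewer than $p$.

Each example with $y=f(x)\ne h(x)$ contributes $\ln\frac p{p-1}\le2/p$ to the divergence. By (8) and (11),
$$\mathbb E\,\mathrm{KL}(\rho\|Q)\le\mathbb E\ln(1+\tau)+\frac{2m\,\mathbb E\gamma}{p}\le\ln\Gamma_p(n)+O\Big(\frac{\ln n}p\Big)+o(\ln n).\tag{12}$$

Under $\rho$, the set $U\cup J$ is realized by $h$. Condition on $\mathcal D,f,\nu$, on which positions of $S_4$ fall in $C$ and in $D$, and on which positions are selected. The members of $U$ and $J$ are then independent draws from $\mathcal D(\cdot\mid C)$ and $\mathcal D(\cdot\mid D)$ respectively.

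By Fact 4 and exchangeability, $B_{U\cup J}$ misses a fresh example from $C$ with probability at most $d/(|U|+1)$. If $J\ne\emptyset$, it misses a fresh example from $D$ with probability at most $d/(p+1)$. We have $|U|\sim\mathrm{Bin}(m,\mathcal D(C)/p)$ and $\mathcal D(D)\le\alpha$. So by (4), the expected mass missed in $C\cup D$ is at most
$$\frac{dp}{m}+\frac{d\,\mathbb E\alpha}{p}+\frac pm .$$
Every other example on which $h$ is correct is counted in (10). Hence
$$\mathbb E\,\mathbb E_{g\sim\rho}\,\mathrm{acc}(g)\ge A^*-O\Big(\frac{\ln n}{pn}\Big)-o\Big(\frac{\ln n}n\Big).\tag{13}$$

**Combining the steps.** Run the rule of Lemma 8 on $S_5$, with prior $Q$. Given $\mathcal D$, both $Q$ and $\rho$ are independent of $S_5$. By (2), (12) and (13), the expected excess error is at most
$$\frac{\ln\Gamma_p(n)}{\beta(k)(1-4\xi)n}+O\Big(\frac{\ln n}{pn}\Big)+o\Big(\frac{\ln n}n\Big).$$
Fact 5 gives $\ln\Gamma_p(n)\le d\ln n+p$, and $1/(1-4\xi)\le1+8\xi$. Choose $\xi=\min\{1/8,\ \zeta/(24d)\}$, then $p$ large, and then $n$ large. This proves the upper bound. ∎

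### 5.3 Lower Bound in Theorem 1

The lower bound holds for every fixed $p$. Let $\beta=\beta(k)$ and $r=e^\beta$, and fix $\xi\in(0,1)$. Since $r-1=k\beta$, we have
$$\psi:=r\ln r-r+1=\beta(r-k)>0.$$

**A regular family of patterns.** Let $N=\lfloor n/\ln^2n\rfloor$. Choose points $x_j$ and sets $A_j$ attaining $\Gamma_p(N)$, and let $W$ be the resulting set of patterns. By merging repeated points and intersecting their sets, we may assume that the points are distinct. There are at most $p$ of them.

View $W$ as a tree of prefixes, and prune it level by level, starting from the leaves. At level $j$, group the prefixes of length $j-1$ by the integer part of $\log_2$ of their number of children. Keep the group with the most leaves below it, and trim its members to a common number $c_j$ of children. Each level loses a factor of at most $2(1+\log_2N)$.

We keep the name $W$ for the pruned set. For uniform $w\in W$, the label $w_j$ is uniform on $c_j$ values given $w_{<j}$. Let $I=\{j:c_j\ge n^{\xi/p}\}$. By (3),
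$$\sum_{j\in I}\ln c_j\ge\ln\Gamma_p(n)-\xi\ln n-o(\ln n).\tag{14}$$

**The distributions.** Put $n'=(1+\xi)n$, and let $\mu_j=(1-\xi)(\ln c_j)/\psi$ for $j\in I$. For $w\in W$ and $j\in I$, the distribution $\mathcal D_w$ gives mass $r\mu_j/n'$ to $(x_j,w_j)$. It gives mass $\mu_j/n'$ to every other $(x_j,y)$ with $y\in A_j$.

These masses sum to $o(1)$, and their sum does not depend on $w$. The remaining mass is spread uniformly over $n^2$ fixed examples $(x_1,y)$ with $y\notin A_1$.

Draw $w$ uniformly from $W$, and draw a sample of size $\mathrm{Poisson}(n')$ from $\mathcal D_w$. It contains at least $n$ examples except with probability $e^{-\Omega(n)}$, so it suffices to prove the bound for learners that see this sample.

**The planted labels stay hidden.** We use a truncated likelihood ratio argument, as is common for planted models. Given $w$, the counts $V_{j,y}$ of the examples $(x_j,y)$ are independent Poisson variables. Relative to the null law in which every $V_{j,y}$ has mean $\mu_j$, the likelihood of a pattern $w'$ is
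$$L(w')=\prod_{j\in I}L_j(w'_j),\qquad L_j(y)=r^{V_{j,y}}e^{-(r-1)\mu_j}.$$

For the true pattern, $\ln L_j(w_j)$ has mean $\mu_j\psi=(1-\xi)\ln c_j$ and variance $r\beta^2\mu_j$. By Chebyshev's inequality, with probability $1-o(1)$,
$$L_j(w_j)\le c_j^{1-\xi/2}\qquad\text{for all }j\in I.\tag{15}$$

Fix $i\in I$. With $w'$ uniform on $W$, let
$$Z=\mathbb E_{w'}L(w'),\qquad Z_i=\mathbb E_{w'}\big[L(w')\mathbf 1\{w'_i=w_i\}\big].$$
The posterior law $\pi_i$ of the $i$th label then satisfies $\pi_i(w_i)=Z_i/Z$.

Condition on $w$ and on planted counts satisfying (15). All other factors $L_j(y)$ are independent with mean $1$. Also, $w'_j=w_j$ has probability at most $1/c_j$ given any prefix of $w'$. So the conditional expectation of $Z_i$ is at most
$$c_i^{-\xi/2}\prod_{j\in I\setminus\{i\}}\big(1+c_j^{-\xi/2}\big)\le2^p\,n^{-\xi^2/(2p)}.$$

On the other hand, $Z$ is the density of the law of the counts with respect to the null law. Hence $\Pr[Z\le1/\ln n]\le1/\ln n$. By Markov's inequality, $\pi_i(w_i)\to0$ in probability.

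Let $F$ be the output of any learner of size $k$. For every $\eta>0$,
$$\mathbb E\,F(x_i,w_i)\le\Pr[\pi_i(w_i)>\eta]+\mathbb E\sum_{y:\,\pi_i(y)\le\eta}\pi_i(y)F(x_i,y)\le o(1)+k\eta .$$
Thus $\mathbb E\,F(x_i,w_i)=o(1)$, uniformly over learners and classes.

**The excess error.** Some $h\in\mathcal H$ realizes $w$, and has accuracy at least $r\sum_{j\in I}\mu_j/n'$. The learner has expected accuracy at most $(k+o(1))\sum_{j\in I}\mu_j/n'+k/n^2$. Since $\psi=\beta(r-k)$,
$$\mathcal E_n(\mathcal H,k)\ge\frac{1-\xi}{1+\xi}\cdot\frac{\sum_{j\in I}\ln c_j}{\beta n}-o\Big(\frac{\ln n}{n}\Big).$$
Using (14) and $\sum_j\ln c_j\le p\ln n$, we get
$$\beta n\,\mathcal E_n(\mathcal H,k)\ge\ln\Gamma_p(n)-(2p+1)\xi\ln n-o(\ln n).$$

Taking $\xi$ small proves the lower bound. The formula for the limit superior follows because $\Gamma_p$ is non-decreasing in $p$. ∎

### 5.4 Proof of Corollary 3

Let $d=d_{\rm DS}$, and suppose first that $K$ is finite. Then $\Gamma_p(N)\le K^p$, so $\theta(\mathcal H)=0$.

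Let $R$ be the set of examples on which some $h\in\mathcal H$ is correct. Apply Lemma 7 with $b=\ln(3/2)$ and $a=b/(2K)$, which gives a rule of size at most $3/2$. As in [MSTY23], we spend the spare room on uniformly spread labels. For each $y$ with $(x_i,y)\in R$, replace $F_i(y)$ by
$$F_i(y)+\frac{1-F_i(y)}{2K}.$$
The size is now at most $2$. On a sequence from $R$, the total miss becomes
$$\Big(1-\frac ab\Big)M\le L+\frac db\ln\frac{e^b-1}{e^a-1}\le L+\frac db\ln\frac Kb\le L+3d\ln(3K).$$
Every hypothesis is wrong outside $R$, so (2) proves the first statement.

If $K$ is infinite, then $\Gamma_1(N)=N$, so $\theta(\mathcal H)\ge1$. Theorems 1 and 2 give the rate $\Theta(\log n/n)$, and Fact 5 gives the upper bounds on $\theta(\mathcal H)$. ∎

## 6 Concluding Thoughts

The DS dimension and the label exponent play different roles in Theorem 1. Finite DS dimension lets a bounded number of examples describe the hard part of a hypothesis. The label exponent then measures the cost of that description. Computing this cost can be a hard extremal problem: on a two-point domain, it is the Zarankiewicz-type exponent of an arbitrary infinite bipartite graph.

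Our results concern expected excess error, and the learners are not computationally efficient. For classes that are only $\ell$-list learnable with $\ell>1$, Theorem 2 gives a fast rate for every $k>\ell$, but we have not determined the constant for each class. We also do not treat $k=\ell$, or the dependence on a confidence parameter.

## References

[BCD+22] N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS 2022.

[BGI+23] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala. Online learning and bandits with queried hints. ITCS 2023.

[BZ21] O. Bousquet, N. Zhivotovskiy. Fast classification rates without standard margin assumptions. Information and Inference, 2021.

[CEH+25] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659.

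[CP23] M. Charikar, C. Pabbaraju. A characterization of list learnability. STOC 2023.

[DJPR17] E. Davies, M. Jenssen, W. Perkins, B. Roberts. Independent sets, matchings, and occupancy fractions. J. London Math. Soc., 2017.

[DS14] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT 2014.

[Fan53] K. Fan. Minimax theorems. Proc. Natl. Acad. Sci. USA, 1953.

[HL95] D. Haussler, P. Long. A generalization of Sauer's lemma. J. Combin. Theory Ser. A, 1995.

[HMMS26] S. Hanneke, Q. Meng, S. Moran, A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952.

[LHJG26] X. Li, A. Han, J. Jiang, J. Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869.

[MSTY23] S. Moran, O. Sharon, I. Tsubari, S. Yosebashvili. List online classification. COLT 2023.

[Pab26] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.

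[ST83] E. Szemerédi, W. T. Trotter. Extremal problems in discrete geometry. Combinatorica, 1983.
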